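\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{Bayes Factors with Distribution-Free Error Guarantees for the Common-Source and Specific-Source Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A true likelihood ratio favors the wrong model by a factor of $k$ or more with probability at most $1/k$. A forensic Bayes factor has this property only on average over the expert's prior, and it can fail badly when the expert's model is wrong. We give an explicit modification of any proper prior whose Bayes factor has the property for every population and every database size, up to a known constant. With $n$ background sources, the constant for misleading support of a shared source is $1+r/\binom{n+2}{2}$ in the common-source problem and $1+r/(n+1)$ in the specific-source problem, where $r$ is a parameter of the modification. A second step controls misleading support in the opposite direction. In the common-source problem we prove a converse: every prior that has the first guarantee for all exchangeable data and all sample sizes arises from this modification. We also determine how much evidence a database can support. Even when the expert knows the population, a statistic with such a guarantee can track the true likelihood ratio if and only if that ratio is $o(n^2)$ in the common-source problem, or $o(n)$ in the specific-source problem. The modified Bayes factor attains both thresholds.
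\end{abstract}

\section{Introduction}

An expert who reports a Bayes factor asks a court to use a number computed from the expert's own model and prior. Lund and Iyer \cite{LI} argue that Bayesian decision theory gives nobody else a reason to adopt that number. The true likelihood ratio is not open to this objection, since its rate of misleading evidence is bounded whatever anyone believes, but it cannot be computed.

Ommen and Saunders \cite{OS} connected the two quantities for the common-source and specific-source problems. They wrote the Bayes factor as a posterior mean of the likelihood ratio function, studied its limit as the background database grows, and proposed credible intervals for the likelihood ratio. They also identified what remains unsatisfactory. Databases are seldom large enough for the limit to apply, the intervals depend on the prior and may miss the true value, and there is no evident way to allow for Monte Carlo error. In addition, their analysis presumes that the parametric model is correct.

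We ask whether a Bayes factor can have the error guarantees of the true likelihood ratio at the actual sample size, even if the expert's model and prior are wrong. It can, once the prior allows some sources to be duplicates of others. With a particular distribution for the duplicates, the common-source Bayes factor $\beta$ satisfies
\[
\E\,\beta\le 1+\frac{r}{\binom{n+2}{2}}
\]
whenever the two traces are exchangeable with the $n$ background records. The modified prior is proper, is the same under both hypotheses, and does not depend on $n$. We show that these are the only priors with this property, and we determine what the protection costs.

Section~\ref{s:models} describes the two problems. Section~\ref{s:methods} reviews earlier work and constructs the priors. The results are stated in Section~\ref{s:results} and illustrated in Section~\ref{s:example}. Their proofs are in the appendices.

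\section{Source Identification Problems}\label{s:models}

A \emph{record} is the set of measurements made on one item, such as the elemental compositions of five glass fragments. Records lie in a standard Borel space $\mathcal Z$ with a $\sigma$-finite measure $\mu$. All laws of data are assumed to have densities with respect to products of $\mu$, and relations between densities are meant almost everywhere.

A \emph{source} $a$ is identified with the distribution of its records, which are independent with density $f(\cdot|a)$. A \emph{population} $G$ is any distribution on sources. One record, and two records, from a randomly chosen source have the densities
\[
F_G(z)=\int f(z|a)\,dG(a),\qquad p_G(z,z')=\int f(z|a)f(z'|a)\,dG(a).
\]
In both problems the data consist of \emph{background records} $z_1,\dots,z_n$ from $n$ sources drawn independently from $G$, \emph{reference observations} $y_1,\dots,y_\ell$, and the \emph{evidence} $x$.

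\subsection{Common-Source Models}

Here the parameter is $\theta=G$ and the evidence is a pair of traces $x=(x_b,x_c)$. Under $M_1$ the traces come from one random source and have density $p_G$. Under $M_2$ they come from two independent random sources and have density $F_G\otimes F_G$. Each $y_i$ is a pair of records from one further random source. We allow $\ell=0$.

\subsection{Specific-Source Models}

Here $\theta=(G,b)$, where $b$ is the source of interest, and each $y_i$ is a record from $b$. The evidence is one trace $x=x_c$. It has density $f(\cdot|b)$ under $M_1$ and $F_G$ under $M_2$.

\subsection{Discussion}

Write $P_{\theta,h}$ for the law of all the data under $M_h$. Our guarantees use only the symmetries of these laws. Let $\cE_2$ be the class of laws invariant under permutations of the background records and the trace or traces. Let $\cE_1$ be the class of laws invariant under permutations of $(y_1,\dots,y_\ell,x)$. Then $P_{\theta,h}\in\cE_h$ for every $\theta$. These classes also cover sampling without replacement and effects shared by all measurements in a laboratory.

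The number of ways to choose which of the exchangeable records under $M_2$ form the evidence is
\[
R=\binom{n+2}{2}\ \text{ (common source)},\qquad R=n+1\ \text{ (specific source)}.
\]
Put $R^+=\binom{n+2\ell+2}{2}$ in the common-source problem and $R^+=R$ in the specific-source problem.

This design requires background records of the same form as the traces, which may mean discarding surplus replicates. Other designs are treated in Section~\ref{s:designs}.

\section{Methods}\label{s:methods}

Forensic statisticians guard against overstated evidence by truncating it at empirical bounds \cite{Vergeer}, by shrinking it \cite{MP}, and by testing its calibration \cite{HI}. In sequential analysis, a nonnegative statistic with null expectation at most one is called an e-variable, and Bayes factors for composite nulls are generally not e-variables \cite{CRG}.

Several remedies are known. Reverse information projection \cite{GHK,LRR} changes the denominator alone, in a way that depends on the alternative and the sample size. Right Haar priors work in group-invariant models \cite{PLHG}. Dickhaus \cite{Dickhaus} divides a Bayes factor by its largest null expectation, when that is finite. Closest to our work is conformal e-prediction \cite{Vovk}, which divides a score by its average over relabelings of exchangeable data. The result is distribution-free, but it is not constructed as a Bayes factor for a prior on the population. We use the same relabeling argument and find priors for which no division is needed.

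\subsection{The Likelihood Ratio}\label{s:LR}

The true likelihood ratio in the two problems is
\[
\lambda=\frac{p_G(x_b,x_c)}{F_G(x_b)F_G(x_c)}\qquad\text{or}\qquad \lambda=\frac{f(x_c|b)}{F_G(x_c)}.
\]
In ratios of densities we take $0/0=1$. For every $\theta$,
\begin{equation}\label{e:turing}
\E_{\theta,2}\,\lambda\le1,\qquad \E_{\theta,1}\,\lambda^{-1}\le1 .
\end{equation}
Markov's inequality turns these into the bound $1/k$ on the probability of misleading evidence \cite{Royall}. We call a statistic $T\ge0$ \emph{$c$-valid} if $\E_{\theta,2}T\le c$ for every $\theta$.

No informative statistic satisfies both parts of \eqref{e:turing} for all $\theta$. Indeed, if all sources equal one source with an everywhere positive density, then $M_1$ and $M_2$ coincide, and $T+T^{-1}\ge2$ forces $T=1$ almost everywhere. A two-sided guarantee must therefore allow some constant above one.

\subsection{The Bayes Factor}

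For a proper prior $\Pi$ on $\theta$, let $m_h$ be the density of $\int P_{\theta,h}\,d\Pi(\theta)$. The Bayes factor is $m_1/m_2$. We write $\Pi_0$ for the expert's prior, $m_{0,h}$ for its marginal likelihoods and $\beta_0$ for its Bayes factor. A parametric model is a restriction on the support of $\Pi_0$. Let $Q_h$ be the joint law of $\theta\sim\Pi_0$ and data from $P_{\theta,h}$.

The effect of a wrong model can be severe. Suppose that a record is $N(a,1)$, and that $a=0$ with probability $1-\delta$ and $a=\pm\tau/\sqrt\delta$ otherwise, with equal chances. A normal model fitted to a large database finds between-source variance $\tau^2$. Its likelihood ratio is asymptotic to $(\tau/\sqrt2)\exp\{-(x_b-x_c)^2/4\}$ as $\tau\to\infty$. Thus two different sources yield arbitrarily strong support for $M_1$ with probability at least about $(1-\delta)^2$.

\subsection{Hedged Priors}

Fix $r>0$ and $s\in(0,\infty]$. Let $U\sim\mathrm{Beta}(1,s)$, with $U=0$ if $s=\infty$. The \emph{hedged prior} $\Pi_{r,s}$ is defined below, with all auxiliary variables independent unless stated otherwise.

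In the common-source problem, draw $G\sim\Pi_0$ and take two steps.
\begin{enumerate}
\item \emph{Duplication.} Draw $K\ge1$ from
\begin{equation}\label{e:K}
\Pr(K=k)\ \propto\ \frac{\prod_{i=1}^{k-1}(i^2-i+2r)}{k!\,(k-1)!}.
\end{equation}
Draw $A_1,\dots,A_K$ independently from $G$, draw weights $(W_1,\dots,W_K)$ uniformly from the simplex, and put $G'=\sum_jW_j\delta_{A_j}$.
\item \emph{Blending.} Let $a_*$ be the source whose records have density $F_{G'}$. The hedged population is $(1-U)G'+U\delta_{a_*}$.
\end{enumerate}
Duplication allows two sampled sources to be indistinguishable. Blending allows one source to vary as much as the whole population. The random measure in the first step is Gnedin's species sampling model \cite{Gnedin} with parameters $\gamma=1$ and $\zeta=2r$. The partition it induces is also that of Kingman's coalescent \cite{Kingman} at an independent exponential time of rate $r$. In spirit it resembles the coancestry correction for DNA match probabilities \cite{BN}.

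In the specific-source problem we require $r,s\ge1$. Draw $(G,b)\sim\Pi_0$ and $V\sim\mathrm{Beta}(1,r)$. The hedged population is $(1-V)G+V\delta_b$, and the hedged source of interest has record density $(1-U)f(\cdot|b)+UF_G$.

From now on $m_1$, $m_2$ and $\beta=m_1/m_2$ refer to $\Pi_{r,s}$.

\section{Frequentist Properties of the Bayes Factor}\label{s:results}

Our main result places no condition on the expert's prior and requires no relation between that prior and the law of the data.

\begin{thm}[Distribution-Free Validity]\label{t:valid}
In both problems, for every $\Pi_0$ and all $n,\ell\ge0$,
\[
\sup_{P\in\cE_2}\E_P\,\beta\le c_2:=\frac{R^++r}{R},
\qquad
\sup_{P\in\cE_1}\E_P\,\beta^{-1}\le c_1:=1+\frac{s}{\ell+1}.
\]
\end{thm}

The proof is in Appendix~\ref{a:valid}. In the specific-source problem, and in the common-source problem with $\ell=0$, we have $c_2=1+r/R$. In the common-source problem with $\ell$ of order $\sqrt n$ and fixed finite $r,s$, a single Bayes factor satisfies both inequalities with constants $1+O(n^{-1/2})$.

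It follows that $\beta\ge k$ has probability at most $c_2/k$ under $M_2$, and that $\beta\le1/k$ has probability at most $c_1/k$ under $M_1$. We also obtain finite-sample confidence statements about the true likelihood ratio.

\begin{cor}[Confidence Bounds for the LR]\label{c:conf}
Let $s<\infty$ and $0<\alpha<1$. For every $\theta$, and whichever model is true, each of the statements
\[
\max(\lambda,1)\ge\frac{\alpha\beta}{c_2},\qquad \min(\lambda,1)\le\frac{c_1\beta}{\alpha}
\]
holds with probability at least $1-\alpha$. The first also holds for $s=\infty$. The same is true with $\lambda$ replaced by the Bayes factor of any other prior, when probabilities are computed under that prior.
\end{cor}

The last assertion bears on the objection of Lund and Iyer. A fact-finder with any prior whatever must regard it as unlikely that $\beta$ greatly overstates the evidence as the fact-finder would have assessed it.

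\subsection{A Converse for the Common-Source Problem}

The distribution \eqref{e:K} is forced by the guarantee. Consider the common-source problem with $\ell=0$, in which each background source and each trace supplies $k$ records. For an arbitrary prior $\Pi$, let $c(n,k)$ be the supremum of the expectation of its Bayes factor over all laws under which these $n+2$ groups of records are exchangeable.

\begin{thm}[Characterization of Valid Priors]\label{t:converse}
The quantity $\binom{n+2}{2}\{c(n,k)-1\}$ is nondecreasing in $n$ and in $k$. For $r>0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $c(n,k)\le1+r/\binom{n+2}{2}$ for all $n\ge0$ and $k\ge1$.
\item[(b)] $\Pi$ is the hedged prior $\Pi_{r,\infty}$ of some prior $\Pi_0$.
\end{enumerate}
The prior $\Pi_0$ in (b) is unique.
\end{thm}

The proof is in Appendix~\ref{a:valid}. There are two consequences. First, the order $n^{-2}$ cannot be improved. The number $c(0,k)$ is the essential supremum of the Bayes factor computed without a database, and it exceeds one unless that Bayes factor is identically one. Second, an expert whose Bayes factor satisfies (a) must be certain that the population contains only finitely many distinguishable sources. Normal random-effects priors are excluded, and so are Dirichlet process priors with a diffuse base measure.

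\subsection{Finite-Sample Efficiency}

Validity alone is easy to achieve, since the constant $1$ is valid. The next result compares $\beta$ with every valid competitor. The competitors need only be valid under the independent sampling models $P_{\theta,2}$. Put
\[
\kappa=\Big(1+\frac{R^+}{r}\Big)\Big(1+\frac{\ell+1}{s}\Big).
\]

\begin{thm}[Near-Optimality]\label{t:opt}
In both problems, let $T$ be any $c$-valid statistic.
\begin{enumerate}
\item[(a)] $\E_{\theta,1}T\le e\,c\,R^+$ for every $\theta$.
\item[(b)] $\E_{Q_1}(T/\beta)\le c\kappa$.
\item[(c)] If $\Pi_0$ is the point mass at $\theta$, then $\E_{\theta,1}\{\min(\lambda,R)/\beta\}\le\kappa(1+R/r)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{a:eff}. For instance, suppose $R^+=R$ and take $r=R$ and $s=\infty$. Then $\beta$ is $2$-valid. By the expert's own reckoning under $M_1$, no $1$-valid statistic has an expected ratio to $\beta$ above $2$. If the expert knows the population, then under $M_1$ we have $\beta\ge\alpha\min(\lambda,R)/4$ with probability at least $1-\alpha$.

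The criterion in (b) is the one that defines the numeraire e-variable \cite{LRR}. The argument for (a) is a birthday argument of the kind used to limit distribution-free lower bounds on mutual information \cite{MS}.

\subsection{Asymptotic Results}

Now let $n\to\infty$. The record space, $\Pi_0$ and $\ell$ may all depend on $n$, so the evidence may become more discriminating as the database grows. In the common-source problem assume that $\ell=o(n)$.

\begin{thm}[Sharp Database Size]\label{t:threshold}
The following hold in both problems.
\begin{enumerate}
\item[(a)] Suppose that $\lambda/R\to0$ in $Q_1$-probability. With $s=\infty$, one can choose $r=r_n$ so that $c_2\to1$ and $\beta/\beta_0\to1$ in $Q_1$-probability.
\item[(b)] Suppose in addition that $\ell\to\infty$ and that $\ell\lambda\to\infty$ in $Q_2$-probability. One can choose $r_n$ and $s_n$ so that $c_1,c_2\to1$ and $\beta/\beta_0\to1$ in probability under both $Q_1$ and $Q_2$.
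\item[(c)] Conversely, if the statistics $T_n$ are $c$-valid for a fixed $c$ and $T_n/\lambda\to1$ in $Q_1$-probability, then $\lambda/R\to0$ in $Q_1$-probability.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{a:eff}. For a fixed prior under which $0<\lambda<\infty$, the conditions on $\lambda$ hold automatically, so hedging has no asymptotic cost and needs no smoothness assumption.

Suppose the expert's own Bayes factor tracks $\lambda$, as it does when the population is known. Then (a) and (c) say that a valid statistic can track $\lambda$ exactly when $\lambda=o(R)$. To report evidence of strength $\lambda$ with a distribution-free guarantee, one needs $n\gg\sqrt\lambda$ background sources in the common-source problem and $n\gg\lambda$ in the specific-source problem. The difference arises because the specific-source guarantee must hold for every choice of the source $b$.

Theorem~\ref{t:threshold} lets $r$ grow with $n$. A single fixed prior suffices in the setting of \cite{OS}, where the evidence is fixed. Let a record consist of $N_w\ge2$ independent $N(a,\Sigma)$ vectors. Suppose that under $\Pi_0$ the source means $a$ are normally distributed, with independent normal and inverse Wishart priors on their mean, their covariance and the common matrix $\Sigma$.

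\begin{thm}[Consistency with a Fixed Prior]\label{t:consistent}
In the common-source problem, take this $\Pi_0$, with $\ell=0$, $s=\infty$ and any fixed $r$. Suppose that the true within-source distributions are $N(a,\Sigma_0)$ with $\Sigma_0$ positive definite, and that the true distribution $H_0$ of $a$ is either nondegenerate normal or compactly supported. Then for every fixed $(x_b,x_c)$, $\beta$ converges almost surely to the true likelihood ratio.
\end{thm}

The proof is in Appendix~\ref{a:consistent}. The hedge thus also repairs the limit when the between-source distribution is not normal.

\subsection{Monte Carlo Error}

Consider the common-source problem with $\ell=0$ and $s=\infty$. Let $\cP$ be the latent partition of the $n+2$ records according to which of the indices $1,\dots,K$ produced them, and let $t$ be its number of blocks. Put
\[
w(\cP)=\frac{2(R+r)}{|B|\,(n+2-t)}
\]
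if both traces lie in one block $B$, and $w(\cP)=0$ otherwise.

\begin{prop}[Validity of the Computed Value]\label{p:mc}
We have $\beta=\E\{w(\cP)\mid\text{all data},M_2\}$. Suppose that an algorithm receives the $n+2$ records in uniformly random order, is not told which are the traces, and returns finitely many partitions. Then the average of $w$ over these partitions has expectation at most $1+r/R$ under every $P\in\cE_2$.
\end{prop}

The proof is in Appendix~\ref{a:valid}. The formula is an analogue of the posterior-mean identity of \cite{OS}, with a bounded integrand. Samplers for mixtures with a random number of components \cite{MH} can be used to evaluate it. A sampler that has not converged may give an inaccurate value, but that value still obeys the error bound.

\subsection{Other Designs}\label{s:designs}

Suppose finally that the sources and traces supply arbitrary numbers of records, all of which must be used. For measurements of finite precision a two-sided guarantee still exists, although the prior is no longer explicit and may depend on the design.

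\begin{prop}[Arbitrary Designs]\label{p:fixed}
Let $\mathcal Z$ be finite, fix any design for either problem, and suppose that $m_{0,1}$ and $m_{0,2}$ are everywhere positive. For each $0<\varepsilon<1$ there is a prior $\Pi\ge\varepsilon\Pi_0$ whose Bayes factor $\beta_\Pi$ satisfies
\[
\E_{\theta,2}\,\beta_\Pi\le\frac{2}{1-\varepsilon},\qquad \E_{\theta,1}\,\beta_\Pi^{-1}\le\frac{2}{1-\varepsilon}\qquad\text{for every }\theta.
\]
\end{prop}

The proof, in Appendix~\ref{a:valid}, adapts the fixed-point idea that M\"uller and Norets \cite{MN} used to give credible sets frequentist coverage.

\section{Examples}\label{s:example}

The hedged Bayes factor has a closed form in the rare type match problem. Let a record be a type observed without error, such as a Y-chromosome haplotype. Treat the suspect as a random member of the population, so that the common-source model applies, and take $\ell=0$ and $s=\infty$. Let the expert's population be uniform over the possible types, and let their number tend to infinity. The posterior of $\cP$ then concentrates on the partition by observed type.

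If the traces share a type absent from a database containing $d$ distinct types, Proposition~\ref{p:mc} gives
\[
\beta=\frac{\binom{n+2}{2}+r}{n+1-d}.
\]
For a database of $n=1000$ records, with $900$ types seen once and $50$ seen twice, the choice $r=1$ gives $\beta\approx9833$ and $c_2<1.000002$. Brenner's $\kappa$ method \cite{Brenner} gives about $10020$ and Cereda's generalized Good method \cite{Cereda} gives $9000$, in the forms stated in \cite{CCV}. The value here is close to both, and the rule producing it has a finite-sample guarantee for every distribution of types.

The glass example of \cite{OS} has $n=14$ background windows, so $R=120$. Two priors there give Bayes factors of $779.30$ and $186.46$ for a same-source comparison. The proof of Theorem~\ref{t:opt}(a) does not depend on the numbers of fragments measured. It shows that no $1$-valid statistic can average more than $120e<327$ in same-source cases with a database of this size. A method that routinely reports values like the first is therefore relying on assumptions about the population, beyond what the $14$ windows establish.

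\section{Conclusions}

Any proper prior for the common-source or specific-source problem can be modified so that its Bayes factor obeys the error bounds of the true likelihood ratio up to explicit constants, for every population and database size. In the common-source problem the duplication step is the only way to obtain the stated one-sided guarantee. The modification can be made asymptotically free whenever the evidence is weaker than order $n^2$ in the common-source problem, or order $n$ in the specific-source problem. Beyond those thresholds no valid method recovers the true likelihood ratio.

The guarantees average over the database and the evidence, and are not conditional on a particular database. They also require the background records to be exchangeable with the traces under $M_2$. They protect against a wrong model or prior, but not against sampling the wrong population.

\appendix

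\section{Marginal Likelihood Derivations}\label{a:derive}

\subsection{The Duplication Identity}

A \emph{group} is a nonempty finite list of records from one source. For a prior $\Pi$ on populations, the marginal likelihood of $L$ groups from independently sampled sources is
\[
m(g_1;\dots;g_L)=\int\prod_{i=1}^L\Big\{\int\prod_{z\in g_i}f(z|a)\,dG(a)\Big\}\,d\Pi(G).
\]
Write $m^{ij}$ for the marginal likelihood after pooling groups $i$ and $j$. Write $m^{\cP}$ for the marginal likelihood after pooling the groups within each block of a partition $\cP$ of $\{1,\dots,L\}$. Let $m_0$ and $\widetilde m$ denote $m$ under $\Pi_0$ and $\Pi_{r,\infty}$, respectively.

We use the following result of Gnedin \cite[equations (1) and (5), and Theorem 1]{Gnedin}, specialized to $\gamma=1$ and $\zeta=2r$. The weights \eqref{e:K} are summable. If $L$ indices are sampled independently with the probabilities $(W_1,\dots,W_K)$, they induce a given partition $\cP$ with $t$ blocks with probability
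\begin{equation}\label{e:eppf}
\pi_L(\cP)=\frac{r\,(L-t)!\,\prod_{B\in\cP}|B|!}{2^{L-t}\prod_{i=t}^L\{\binom i2+r\}}.
\end{equation}
In particular, all $L$ indices differ with probability $r/\{\binom L2+r\}$. Two given indices agree with probability $1/(1+r)$, and three agree with probability $3/\{(1+r)(3+r)\}$.

\begin{lem}\label{l:dup}
For every $\Pi_0$ and any $L\ge1$ groups of any sizes,
\begin{equation}\label{e:dup}
\sum_{i<j}\widetilde m^{ij}=\Big\{\binom L2+r\Big\}\,\widetilde m-r\,m_0 .
\end{equation}
\end{lem}

\begin{proof}
Distinct indices carry independent draws from $G$, so $\widetilde m=\sum_{\cP}\pi_L(\cP)m_0^{\cP}$.

After groups $i$ and $j$ are pooled, partitions of the remaining $L-1$ groups correspond to the partitions $\cP$ of $\{1,\dots,L\}$ in which $i$ and $j$ share a block $B$. This correspondence preserves $t$ and reduces $L$ and $|B|$ by one. Hence \eqref{e:eppf} gives
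\begin{equation}\label{e:w}
\widetilde m^{ij}=\sum_{\cP}w_{ij}(\cP)\,\pi_L(\cP)\,m_0^{\cP},\qquad
w_{ij}(\cP)=\frac{2\{\binom L2+r\}}{|B|\,(L-t)},
\end{equation}
where $w_{ij}(\cP)=0$ if $i$ and $j$ lie in different blocks. When $t<L$,
\begin{equation}\label{e:wsum}
\sum_{i<j}w_{ij}(\cP)=\Big\{\binom L2+r\Big\}\sum_{B\in\cP}\frac{|B|-1}{L-t}=\binom L2+r .
\end{equation}
When $t=L$ the sum is zero, and this partition contributes $r\,m_0/\{\binom L2+r\}$ to $\widetilde m$. Summing \eqref{e:w} over $i<j$ proves the lemma.
\end{proof}

\subsection{The Blending Identity}

The next lemma extends the familiar leave-one-out calculation for Laplace's rule of succession.

\begin{lem}\label{l:beta}
Let $p_i,q_i\ge0$ for $1\le i\le L$. Put $h(u)=\prod_i\{(1-u)p_i+uq_i\}$, and let $h_i(u)$ be this product without its $i$th factor. If $U\sim\mathrm{Beta}(1,s)$ with $s<\infty$, then
\begin{equation}\label{e:b1}
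\sum_iq_i\,\E h_i(U)=(L+s)\,\E h(U)-s\,h(0).
\end{equation}
If $s\ge1$, then also
\begin{equation}\label{e:b2}
\sum_ip_i\,\E h_i(U)\le(L+1)\,\E h(U).
\end{equation}
\end{lem}

\begin{proof}
Differentiation gives $\sum_iq_ih_i=Lh+(1-u)h'$ and $\sum_ip_ih_i=Lh-uh'$. Let $\omega(u)=s(1-u)^{s-1}$ be the density of $U$. Integration by parts gives
\[
\int_0^1(1-u)h'\omega\,du=s\,\E h(U)-s\,h(0),
\]
which proves \eqref{e:b1}. If $s\ge1$, then $\omega'\le0$, so
\[
-\int_0^1uh'\omega\,du=-h(1)\omega(1)+\int_0^1(\omega+u\omega')h\,du\le\E h(U).\qedhere
\]
\end{proof}

\section{Validity Proofs}\label{a:valid}

\begin{proof}[Proof of Theorem~\ref{t:valid}]
Let $\sigma$ range over the $R$ ways of choosing the evidence from among the background records and traces, and let $m_1^\sigma$ be $m_1$ evaluated at the relabeled data. Put $y_{\ell+1}=x$, and let $m_2^{(i)}$ be $m_2$ evaluated with $y_i$ as the evidence and the other $y_j$ as reference observations. We will prove
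\begin{equation}\label{e:sums}
\sum_\sigma m_1^\sigma\le(R^++r)\,m_2,\qquad \sum_{i=1}^{\ell+1}m_2^{(i)}\le(\ell+1+s)\,m_1,
\end{equation}
where the second inequality is needed only for $s<\infty$.

These inequalities suffice. The relabelings $\sigma$ leave $m_2$ unchanged, so the first inequality bounds the average of the $R$ relabeled Bayes factors by $c_2$. This includes the case $m_2=0$, in which every one of them is $0/0=1$. Under $P\in\cE_2$ they all have the same expectation, which is therefore at most $c_2$. The second inequality gives the bound under $\cE_1$ in the same way.

\emph{Common source.} Given $G'$ and $U$, a single record has density $F_{G'}$, and a pair from one source has density $(1-U)p_{G'}+U\,F_{G'}\otimes F_{G'}$. Thus blending splits each pair into two single records with probability $U$.

For $S\subseteq\{1,\dots,\ell\}$, let $\widetilde m_S$ be $\widetilde m$ evaluated at the following groups: the $n+2$ single records, the two records of each $y_i$ with $i\in S$ taken separately, and each remaining $y_i$ as one group. There are at most $n+2\ell+2$ groups. With $u_S=U^{|S|}(1-U)^{\ell-|S|}$,
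\[
m_2=\E\sum_Su_S\,\widetilde m_S,\qquad
m_1^{\sigma}=\E\sum_Su_S\big\{(1-U)\widetilde m_S^{ij}+U\widetilde m_S\big\}\quad\text{for }\sigma=\{i,j\}.
\]
By Lemma~\ref{l:dup}, the sum of $\widetilde m_S^{ij}$ over all pairs of groups is at most $(R^++r)\widetilde m_S$. The same bound holds for the sum over the $R$ pairs in question, since all terms are nonnegative. Because $R\le R^++r$, the first inequality in \eqref{e:sums} follows.

For the second, apply \eqref{e:b1} with $L=\ell+1$, $p_i=p_{G'}(y_i)$ and $q_i=(F_{G'}\otimes F_{G'})(y_i)$. Multiply by $\prod_jF_{G'}(z_j)$ and integrate over $G'$.

\emph{Specific source.} Put $z_{n+1}=x_c$ and condition on $(G,b,U)$. The likelihood of the reference observations is then a constant. Apply Lemma~\ref{l:beta} to $V\sim\mathrm{Beta}(1,r)$, with $L=n+1$, $p_i=F_G(z_i)$ and $q_i=f(z_i|b)$. Apart from the constant, the contribution to $m_2$ is $\E h(V)$, and the contribution to $\sum_\sigma m_1^\sigma$ is
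\[
\sum_i\{(1-U)q_i+Up_i\}\,\E h_i(V)\le\{(1-U)(L+r)+U(L+1)\}\,\E h(V)\le(L+r)\,\E h(V).
\]
Integration gives the first inequality in \eqref{e:sums}. The second follows on exchanging the roles of $(F_G,V,r,z)$ and $(f(\cdot|b),U,s,y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:conf}]
By a change of measure, $\E_{\theta,1}(\beta/\lambda)\le\E_{\theta,2}\beta\le c_2$. Apply Markov's inequality to $\beta/\lambda$ under $M_1$ and to $\beta$ under $M_2$. This gives the first statement. The second follows in the same way from $\E_{\theta,2}(\lambda/\beta)\le\E_{\theta,1}\beta^{-1}\le c_1$. The marginal laws of any other prior belong to $\cE_1$ and $\cE_2$, and their density ratio is its Bayes factor, so the argument applies to them too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
Let $m$ be the marginal likelihood under $\Pi$ of $L$ groups of $k$ records each. For $\rho\ge0$ define
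\[
h^\rho_{L,k}=\Big\{\binom L2+\rho\Big\}\,m-\sum_{i<j}m^{ij}.
\]
Take $L=n+2$, and let $\bar\beta$ be the average of $m^{ij}/m$ over all pairs. Under an exchangeable law, the Bayes factor and $\bar\beta$ have the same expectation. The function $\bar\beta$ is symmetric, and every symmetric set of positive measure carries an exchangeable density. Therefore $c(n,k)=\operatorname{ess\,sup}\bar\beta$. This is at least one, because $m$ and each $m^{ij}$ integrate to one. Consequently
\begin{equation}\label{e:equiv}
\binom{n+2}{2}\{c(n,k)-1\}\le\rho\quad\Longleftrightarrow\quad h^\rho_{n+2,k}\ge0 .
\end{equation}

Now integrate out the last group. The terms $m$ and $m^{ij}$ with $j<L$ become the corresponding terms for $L-1$ groups. Each of the $L-1$ terms $m^{iL}$ becomes $m$ for $L-1$ groups. Since $\binom L2-(L-1)=\binom{L-1}2$, the result is $h^\rho_{L-1,k}$. Likewise, integrating out one record from every group turns $h^\rho_{L,k}$ into $h^\rho_{L,k-1}$. Together with \eqref{e:equiv}, this proves the monotonicity.

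If (b) holds, then $h^r_{L,k}=r\,m_0\ge0$ by Lemma~\ref{l:dup}. This gives (a).

Suppose (a) holds. The functions $h^r_{L,k}/r$ are then nonnegative, integrate to one, and are consistent under the two integrations just described. By Kolmogorov's extension theorem they define the law of an infinite array of records whose rows are the groups. This law is invariant under permutations of the rows and under permutations within any one row.

By de Finetti's theorem for partially exchangeable sequences \cite[Section 3]{Aldous}, each row has a directing measure, and given these measures the entries are independent with the distribution belonging to their row. The directing measures are themselves exchangeable. They are therefore independent draws from a random population, whose law we call $\Pi_0$. Since $h^r_{1,k}/r=m$, one row has the same law as under $\Pi$, so the directing measures almost surely have densities.

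By construction, \eqref{e:dup} holds with $m$ in place of $\widetilde m$ for groups of equal size. Integrating out records extends it to groups of any sizes. The identity determines the marginal likelihood of $L$ groups from $m_0$ and the marginal likelihoods of $L-1$ groups, and for $L=1$ it reads $m=m_0$. By Lemma~\ref{l:dup} and induction on $L$, we conclude that $m=\widetilde m$ for all collections of groups.

The law of the infinite array determines the prior, because the population is recovered from the array through limits of empirical measures. Hence $\Pi=\Pi_{r,\infty}$. For the same reason, the relation $m_0=h^r_{L,k}/r$ shows that $\Pi_0$ is unique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mc}]
The posterior probability of $\cP$ under $M_2$ is $\pi_{n+2}(\cP)m_0^{\cP}/\widetilde m$, so the formula is \eqref{e:w} divided by $\widetilde m$. Under $P\in\cE_2$, the positions of the traces are uniform over the $R$ pairs and independent of the shuffled records and the algorithm's output. By \eqref{e:wsum}, the conditional expectation of $w$ for each returned partition is at most $(R+r)/R$.
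\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:fixed}]
For a prior $\rho$, write $(m_{\rho,1},m_{\rho,2})$ for its pair of marginal likelihoods. Since $\mathcal Z$ is finite, the space of all $\theta$ is weakly compact and $P_{\theta,h}$ is continuous in $\theta$. The set $\mathcal K$ of all such pairs is therefore a compact convex subset of a Euclidean space.

Given two points of $\mathcal K$, represented by priors $\rho_1$ and $\rho_2$, put
\[
\Pi=\varepsilon\Pi_0+\tfrac{1-\varepsilon}{2}(\rho_1+\rho_2).
\]
Its Bayes factor $\beta_\Pi$ is positive and finite, and is a continuous function of the two points. Map them to all pairs of points, represented by $(\rho_1',\rho_2')$, for which $\rho_1'$ maximizes $\sum m_{\rho_1',1}\beta_\Pi^{-1}$ and $\rho_2'$ maximizes $\sum m_{\rho_2',2}\beta_\Pi$. Here the sums run over all data sets.

This correspondence on $\mathcal K^2$ has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At the fixed point,
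\[
\sup_\theta\E_{\theta,2}\beta_\Pi=\sum m_{\rho_2,2}\,\beta_\Pi\le\frac{2}{1-\varepsilon}\sum m_{\Pi,2}\,\beta_\Pi=\frac2{1-\varepsilon}.
\]
The bound for $\beta_\Pi^{-1}$ is obtained in the same way from $\rho_1$.
\end{proof}

\section{Efficiency Proofs}\label{a:eff}

The bounds on competitors use the following perturbation of $\theta$, for a fixed integer $K\ge1$. In the common-source problem, replace $G$ by the empirical distribution of $K$ independent draws from $G$. In the specific-source problem, replace $G$ by $(1-1/K)G+\delta_b/K$. Let $P^K_{\theta,h}$ be the resulting law of the data under $M_h$, averaged over the draws.

Under $M_2$, with probability $1/K$ the two traces select the same draw, or the one trace selects $b$. Given this event the data have law $P^K_{\theta,1}$. Thus $P^K_{\theta,2}\ge P^K_{\theta,1}/K$, and every $c$-valid $T$ satisfies
\begin{equation}\label{e:pert}
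\int T\,dP^K_{\theta,1}\le cK .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
(a) Take $K=R^+$. In the common-source problem, put $\nu=n+\ell$. Under $M_1$, the $\nu+1$ sampled sources select distinct draws with probability
\[
\prod_{j=1}^{\nu}\Big(1-\frac jK\Big)\ge\exp\Big\{-\frac{\binom{\nu+1}{2}}{K-\nu}\Big\}\ge e^{-1},
\]
because $K\ge\binom{\nu+2}2=\binom{\nu+1}2+\nu+1$. In the specific-source problem, no background record selects the added atom with probability $\{n/(n+1)\}^n\ge e^{-1}$. Given these events the data have law $P_{\theta,1}$. So $P^K_{\theta,1}\ge P_{\theta,1}/e$, and \eqref{e:pert} gives (a).

(b) Generate data under $M_1$ from the hedged prior. Blending affects none of $y_1,\dots,y_\ell,x$ with probability $\E(1-U)^{\ell+1}=s/(s+\ell+1)$, read as $1$ if $s=\infty$. Given this, no source is duplicated with probability at least $r/(r+R^+)$. In the common-source problem this follows from \eqref{e:eppf}, and in the specific-source problem from $\E(1-V)^n=r/(r+n)$. Hence $m_1\ge m_{0,1}/\kappa$. For any statistic $T\ge0$ it follows that
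\begin{equation}\label{e:numer}
\E_{Q_1}(T/\beta)=\int m_{0,1}\,T\,\frac{m_2}{m_1}\le\kappa\int T\,m_2 .
\end{equation}
Since $m_2$ is a mixture of the laws $P_{\theta,2}$, the last integral is at most $c$ when $T$ is $c$-valid.

(c) Apply \eqref{e:numer} to $T=\min(\lambda,R)$. Under $m_2$ the evidence has its law under $P_{\theta,2}$ with probability $r/(1+r)$, and its law under $P_{\theta,1}$ otherwise. By \eqref{e:turing}, $\int Tm_2\le1+R/(1+r)$.
\end{proof}

For Theorem~\ref{t:threshold} we need to know when a few planted observations can be detected. In the next lemma $\nu\to\infty$, and all the distributions may vary along the sequence. The proof is a truncated second-moment argument.

\begin{lem}\label{l:plant}
Let $d\in\{1,2\}$. Given a random $\theta$, let $X_1,\dots,X_\nu$ be independent with density $f_\theta$, and independent of further data $S$. Let $g_\theta$ be a density for $d$ entries. If $d=2$, suppose that $g_\theta$ is symmetric with both marginals equal to $f_\theta$. Put $\psi=g_\theta/f_\theta^{\otimes d}$, and let $\Psi$ be the value of $\psi$ at a draw from $g_\theta$.

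Let $Q^{(j)}$ be the law of $(\theta,S,X)$ when $j$ disjoint $d$-subsets of the entries, chosen uniformly, are instead filled with independent draws from $g_\theta$. For every fixed $j$:
\begin{enumerate}
\item[(i)] if $\Psi/\nu^d$ is tight, then $Q^{(0)}(A_\nu)\to0$ implies $Q^{(j)}(A_\nu)\to0$;
\item[(ii)] if $\Psi/\nu^d\to0$ in probability, then $\|Q^{(j)}-Q^{(0)}\|_{TV}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
It suffices to compare $Q^{(j+1)}$ with $Q^{(j)}$. Enlarge both laws by recording the positions of the first $j$ planted subsets. There remain $D=\binom{\nu-dj}{d}$ available subsets, and $D\ge\nu^d/4$ for large $\nu$.

Fix $C>0$. Put $\psi_C=\psi\,1\{\psi\le C\nu^d\}$ and $\eta=\Pr(\Psi>C\nu^d)$, and let $\Lambda$ be the average of $\psi_C$ over the available subsets. Then $Q^{(j+1)}$ is the sum of $\Lambda\,Q^{(j)}$ and a nonnegative measure of mass $\eta$. In particular, $\E\Lambda=1-\eta$ under $Q^{(j)}$.

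To bound $\E\Lambda^2$, condition on $\theta$ and the recorded positions. For two disjoint subsets, the product of the values of $\psi_C$ has mean at most one. The same is true for two pairs sharing one entry, because the marginal condition gives $\E\{\psi_C(X_1,X_2)\mid X_1,\theta\}\le1$ for unplanted entries. For identical subsets the mean is at most $C\nu^d$. Therefore $\E\Lambda^2\le1+4C$ and $\E(\Lambda-1)^2\le4C+2\eta$. By the Cauchy--Schwarz inequality, for every event $A$,
\[
Q^{(j+1)}(A)\le\eta+\sqrt{(1+4C)\,Q^{(j)}(A)},\qquad
|Q^{(j+1)}(A)-Q^{(j)}(A)|\le\eta+\sqrt{4C+2\eta}.
\]
For (i), let $\nu\to\infty$ and then $C\to\infty$ in the first bound. For (ii), let $\nu\to\infty$ and then $C\to0$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:threshold}]
Given $\theta$, the data under either model form two independent samples. The \emph{first sample} consists of the background records, together with the traces under $M_2$. The \emph{second sample} consists of the reference observations, together with $x$ under $M_1$.

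We apply Lemma~\ref{l:plant} to each sample, with the other playing the part of $S$. In the first we plant evidence generated under $M_1$, with $d=2$ in the common-source problem and $d=1$ in the specific-source problem. Then $\Psi$ is distributed as $\lambda$ under $Q_1$, and $\nu^d$ is of order $R$. In the second we plant evidence generated under $M_2$, with $d=1$. Then $\Psi$ is distributed as $1/\lambda$ under $Q_2$, and $\nu$ is $\ell$ or $\ell+1$.

\emph{Parts (a) and (b).} Fix $\varepsilon>0$ and take $r=\varepsilon R$. Take $s=\infty$ for (a) and $s=\varepsilon(\ell+1)$ for (b).

In the specific-source problem, the hedge acts by planting a random number $J$ of entries in the first sample and $J'$ in the second. In the common-source problem the same is true, unless three sources share an index or a record of the second sample shares an index with another group. By the probabilities listed after \eqref{e:eppf}, this exceptional event has probability
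\[
O\big(n^3/r^2+(\ell+1)n/r\big)=o(1).
\]
Outside it, and given $(J,J')$, the planted positions in the two samples are independent and uniform, by symmetry. Moreover,
\[
\E J\le\frac{R}{1+r}\le\frac1\varepsilon,\qquad \E J'\le\frac{\ell+1}{1+s}\le\frac1\varepsilon,
\]
and $J'=0$ in (a). So $(J,J')$ is tight. Lemma~\ref{l:plant}(ii), applied to one sample after the other, gives $\int|m_h-m_{0,h}|\to0$ for $h=1,2$. Hence
\begin{equation}\label{e:ratio}
m_h/m_{0,h}\to1\quad\text{in }Q_h\text{-probability},\qquad h=1,2 .
\end{equation}

We next transfer each convergence to the other model. The ratio $m_2/m_{0,2}$ is symmetric in the background records and traces, so its law under $Q_1$ is unchanged if these records are shuffled. Shuffled data from $Q_1$ are exactly data from $Q_2$ with one subset planted in the first sample. By Lemma~\ref{l:plant}(ii) and \eqref{e:ratio}, $m_2/m_{0,2}\to1$ under $Q_1$ as well. Therefore
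\[
\frac{\beta}{\beta_0}=\frac{m_1/m_{0,1}}{m_2/m_{0,2}}\to1\quad\text{in }Q_1\text{-probability}.
\]
In case (b), the ratio $m_1/m_{0,1}$ is symmetric in $(y_1,\dots,y_\ell,x)$. Shuffling these entries under $Q_2$ gives data from $Q_1$ with one entry planted in the second sample. So $m_1/m_{0,1}\to1$ under $Q_2$, and $\beta/\beta_0\to1$ under $Q_2$.

These limits hold for each fixed $\varepsilon$. A diagonal argument shows that they persist for some sequence $\varepsilon_n\to0$, which can be taken slow enough that $r,s\ge1$. Since $R^+/R\to1$, we then have $c_2\to1$, and in case (b) also $c_1\to1$.

\emph{Part (c).} By Theorem~\ref{t:opt}(a), $T_n/R$ is tight under $Q_1$. Hence so is $\lambda/R$. Fix $\gamma>0$ and put $K=\lceil\gamma R\rceil$. Let $Q_1^K$ be the joint law of $\theta\sim\Pi_0$ and data from $P^K_{\theta,1}$. The pair $(\theta,x)$, and hence $\lambda$ computed at the unperturbed $\theta$, has the same law under $Q_1^K$ as under $Q_1$.

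In the common-source problem, two given sources select the same draw with probability $1/K$, and three do so with probability $1/K^2$. In the specific-source problem, each background record is replaced with probability $1/K$. As above, $Q_1^K$ is therefore, up to mass $o(1)$, a mixture of laws with $J$ subsets planted in the first sample, where $\E J\le1/\gamma$. By Lemma~\ref{l:plant}(i), $T_n/\lambda\to1$ under $Q_1^K$ also.

For $\delta>0$, Markov's inequality and \eqref{e:pert} now give
\[
Q_1(\lambda>\delta R)=Q_1^K(\lambda>\delta R)\le Q_1^K(T_n>\delta R/2)+o(1)\le\frac{2c\gamma}{\delta}+o(1).
\]
Since $\gamma$ is arbitrary, $\lambda/R\to0$ in $Q_1$-probability.
\end{proof}

\section{Consistency Proof}\label{a:consistent}

We use two facts from the proof of Schwartz's theorem \cite[Section 6.4]{GV}. Let $z_1,z_2,\dots$ be independent with density $F_0$, and put $L_n(F)=\prod_{i\le n}F(z_i)/F_0(z_i)$.
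\begin{enumerate}
\item[(S1)] If a prior $\Pi$ gives positive mass to every Kullback--Leibler neighborhood of $F_0$, then for each $\varepsilon>0$, almost surely $\int L_n\,d\Pi\ge e^{-\varepsilon n}$ for all large $n$.
\item[(S2)] For each weak neighborhood $\mathcal W$ of $F_0$, there are $\xi>0$ and events $A_n$ such that $F_0^{\otimes n}(A_n^c)\le e^{-2\xi n}$ and $\sup_{F\notin\mathcal W}F^{\otimes n}(A_n)\le e^{-2\xi n}$ for all large $n$.
\end{enumerate}
For any finite measure $\rho$ on densities, (S2) bounds the mean of $1_{A_n}\int_{\mathcal W^c}L_n\,d\rho$ by a constant times $e^{-2\xi n}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{e:tail}
\int_{\mathcal W^c}L_n\,d\rho\le e^{-\xi n}\quad\text{for all large }n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:consistent}]
Write $\Pi=\Pi_{r,\infty}$. Under $\Pi$ a population is a pair $(H,\Sigma)$, where $H$ is the distribution of the source means. Let $F_{H,\Sigma}$ be its record density and put $F_0=F_{H_0,\Sigma_0}$. Let $p(H,\Sigma)$ and $q(H,\Sigma)$ be the densities of the fixed evidence under $M_1$ and $M_2$. Then $\beta$ is the ratio of the posterior means of $p$ and $q$ given $z_1,\dots,z_n$. Both functions are bounded by a constant times $(\det\Sigma)^{-N_w}$, which is integrable under an inverse Wishart prior.

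\emph{Continuity.} Suppose that $F_{H_j,\Sigma_j}\to F_0$ weakly. The difference of two vectors in a record is $N(0,2\Sigma_j)$, so $\Sigma_j\to\Sigma_0$. The characteristic function of one vector then shows that $H_j\to H_0$ weakly. The normal kernels converge uniformly in the source mean to bounded continuous limits. Hence $p$ and $q$ converge to their true values $p_0$ and $q_0>0$. For each $\delta>0$ there is therefore a weak neighborhood $\mathcal W$ of $F_0$ on which $|p-p_0|\le\delta$ and $|q-q_0|\le\delta$.

\emph{Prior mass.} We claim that the conclusion of (S1) holds for $\Pi$. If $H_0$ is normal, then (S1) applies to $\Pi_0$, whose density on the parameters is positive. The claim follows because \eqref{e:eppf} gives
\[
\int L_n\,d\Pi\ge\frac{r}{r+\binom n2}\int L_n\,d\Pi_0 .
\]

If $H_0$ has compact support, choose an open ball containing the support. For $H$ supported in this ball and $\Sigma$ near $\Sigma_0$, we have $|\log F_{H,\Sigma}(z)|\le C(1+\|z\|^2)$ with one constant $C$. By dominated convergence, the Kullback--Leibler divergence from $F_0$ to $F_{H,\Sigma}$ tends to zero as such pairs $(H,\Sigma)$ tend to $(H_0,\Sigma_0)$.

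Every neighborhood of $(H_0,\Sigma_0)$ among these pairs has positive $\Pi$-mass. Indeed, $H_0$ is a weak limit of finitely supported measures in the ball, every value of $K$ has positive probability, and given $K$ the weights, the atoms and $\Sigma$ have a positive joint density. So (S1) applies to $\Pi$ itself.

\emph{Conclusion.} The posterior mean of $|p-p_0|$ is at most
\[
\delta+\frac{\int_{\mathcal W^c}(p+p_0)L_n\,d\Pi}{\int L_n\,d\Pi}.
\]
Apply \eqref{e:tail} to the finite measure $(p+p_0)\,d\Pi$, and apply the claim with $\varepsilon=\xi/2$. The fraction tends to zero almost surely. Letting $\delta\to0$ along a sequence shows that the posterior mean of $p$ tends to $p_0$. The same argument applies to $q$, and so $\beta\to p_0/q_0$ almost surely.
\end{proof}

\end{document}
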